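# On Average Reward Optimization in Infinite–State Partially Observable Systems: A Controlled Gray–Kieffer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the average reward can be optimized in a partially observable system with finitely many actions and infinitely many states. For evaluating one policy, the answer is the theorem of Gray and Kieffer: if expected averages converge for all rewards, then averages converge along trajectories. With control, the optimal $n$-step values may converge to a number that no policy comes close to earning. Our contribution has three parts. First, we prove that if these values converge for all rewards in an open set, however small, then for each such reward one policy nearly earns the limit, and the process it induces is asymptotically mean stationary on an event of probability close to one. No compactness, continuity, recurrence or filter stability is assumed. The theorem covers all countable–state POMDPs, all fully observed Borel MDPs, and continuous hidden states with transition densities. Second, we give a sharp quantitative form: any gap between finite and infinite horizons forces the values of nearby rewards to oscillate. Third, we show by examples that neither finiteness of the action set nor the density condition can be dropped.

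## 1 Introduction

Average reward reinforcement learning needs two limits to make sense: the average reward of a given policy, and the best average reward that any policy can collect. With infinitely many states, either may fail to exist. Grinberg and Precup [1] studied the first limit through *asymptotic mean stationarity* (AMS), which is necessary and sufficient for the ergodic theorem [2]. They called a controllable system *absolutely AMS* if every finite memory policy induces an AMS process, and they left policy improvement for future research. In this paper we find the necessary and sufficient condition for the second limit.

Let $v_n$ be the best expected average reward over $n$ steps. A problem has a *limit value* if $v_n$ converges. It has a *uniform value* if, in addition, a single policy is nearly optimal for all long horizons. Mertens asked in 1987 whether convergence of $v_n$, uniformly over initial states, implies a uniform value (see [3]). The answer is negative [4, 5], and subsequent work has looked for structural sufficient conditions. Finite POMDPs have a uniform value [6], which can be approached along trajectories [7] and with finite memory [8]. Results for infinite state spaces use precompactness or nonexpansiveness [3, 7, 9], contraction of the filter [10], or growth and recurrence conditions [11, 12].

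We show that Mertens' implication becomes true when one varies the *reward* rather than the initial state. Fix the initial distribution, and suppose that $v_n$ still converges whenever a small bonus is paid on a set of states. Then the uniform value exists, and it is nearly attained along trajectories. Without control, this hypothesis is the definition of AMS, and the conclusion is the theorem of Gray and Kieffer. With control, the result is, as far as we know, new even for fully observed systems with countably many states.

The proof has two halves. The first combines the category argument of Saks [13] with a minimax theorem. It shows that convergence of the values forces some nearly optimal policies to keep most of their mass from escaping to infinity. The second turns these finite horizon policies into one infinite horizon policy. It follows a plan used by Venel and Ziliotto [7] for compact problems, with roots in [9, 11]: pass to an invariant measure on beliefs, approach it, and switch to a stationary rule. Here the agent's beliefs need not be tight, since a small part of every belief may escape. We therefore use beliefs conditioned on the unobserved event that the state has not escaped.

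Section 2 fixes notation, and Section 3 gives three examples that delimit what can be true. Section 4 introduces the condition and proves the first half. Section 5 proves the second half and the main theorems.

## 2 Background

Let $\mathcal A$ be a finite action set and let $\mathcal O,\mathcal S$ be Polish spaces. The state $X_t=(O_t,S_t)\in\mathcal X=\mathcal O\times\mathcal S$ has an observed part and a hidden part. The law of $X_0$ is fixed, and $X_{t+1}\sim q(\cdot\mid X_t,A_t)$. A policy chooses $A_t$ as a function of the history $H_t=(\xi,O_0,A_0,\dots,O_t)$, where $\xi$ is an independent uniform seed. It is *deterministic* if it ignores $\xi$. All sets, functions and kernels are Borel. We write $\nu(f)=\int f\,d\nu$, and $\|\cdot\|$ is the total variation norm, which is the $L^1$ norm for densities.

Our only other standing assumption is that the hidden part has a conditional density. That is, for some probability $\lambda$ on $\mathcal S$, some kernel $q_1$ and probability densities $p(\cdot\mid x,a,o')$,
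$$q(do',ds'\mid x,a)=q_1(do'\mid x,a)\,p(s'\mid x,a,o')\,\lambda(ds').\tag{1}$$
This holds automatically when $\mathcal S$ is countable. In particular it holds for every fully observed system, where $\mathcal S$ is a point. It also holds for $S_{t+1}=F(S_t,A_t)+\text{noise}$ in $\mathbb R^d$, with $F$ merely measurable, when the noise and the observation channel have densities.

A policy $\pi$ induces a law $P^\pi$ on $\Omega=(\mathcal X\times\mathcal A)^{\mathbb N}$. Let $T$ be the shift and $\mathcal G$ the $\sigma$-field of invariant events. A law $P$ is AMS if $\frac1n\sum_{t<n}P(T^{-t}F)$ converges for every event $F$. By [2], *$P$ is AMS if and only if the time averages of every bounded measurable function converge $P$-almost surely.* Hence a law that is absolutely continuous with respect to a countable mixture of AMS laws is AMS. We say that $\pi$ is *AMS on* $G\in\mathcal G$ if each such time average converges $P^\pi$-almost surely on $G$.

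A *reward* is a bounded function $R$ on $\mathcal X\times\mathcal A$. Define
$$\nu_n^\pi=\frac1n\sum_{t=1}^nP^\pi\{(X_t,A_t)\in\cdot\},\qquad v_n(R)=\sup_\pi\nu_n^\pi(R),$$
$$L_R=\liminf_{n\to\infty}\frac1n\sum_{t=1}^nR(X_t,A_t),\qquad w(R)=\sup_\pi\mathbb E^\pi L_R .$$
For $E\subset\mathcal X$ we abbreviate $\nu_n^\pi(E\times\mathcal A)$ to $\nu_n^\pi(E)$. Let $\underline v$ and $\bar v$ be the lower and upper limits of $v_n$. Fatou's lemma gives $w\le\underline v\le\bar v$.

The reward $R$ has a *limit value* if $\underline v(R)=\bar v(R)$. It has a *uniform value* if for every $\epsilon>0$ some policy satisfies $\liminf_n\nu_n^\pi(R)\ge\bar v(R)-\epsilon$.

Finally, let $\mu_t$ be the law of $X_t$ under uniformly random actions, and put $\Lambda=\sum_{t\ge1}2^{-t}\mu_t$. By induction, the law of $X_t$ under any policy is at most $|\mathcal A|^t\mu_t$. We will use the bounds
$$\nu_n^\pi(E)\le(2|\mathcal A|)^n\Lambda(E),\qquad\int q(E\mid x,a)\,\Lambda(dx)\le2|\mathcal A|\,\Lambda(E).\tag{2}$$
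Sets of small $\Lambda$-measure serve as neighborhoods of infinity. For countable $\mathcal X$, one may think of complements of large finite sets.

## 3 Systems with a limit value but no uniform value

The first example shows that convergence for one reward is not enough, even if every finite memory policy can be evaluated. The other two each violate one standing assumption, and show that convergence for all rewards is then not enough either.

We use a *counter* $K_t$ that starts at $1$ and at each step, with equal probabilities, increases by one or resets to $1$. Its running maximum $M_n$ satisfies $M_n/\log_2n\to1$ almost surely [14].

### 3.1 Finite prize

The agent sees the resets of the counter and may stop it once. Stopping at level $k$ starts a countdown of $4^k$ steps, each paying $1$, after which the system is absorbed. All other rewards are $0$. Delayed prizes of this kind are a familiar device in dynamic programming, cf. [15].

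The total reward is always finite, so every policy has average reward $0$. However, level $\lceil\log_4n\rceil$ is reached in expected time at most $2\sqrt n$. Hence $v_n(R)\to1$.

This system is absolutely AMS. Under a finite memory policy, the state, memory and action form a countable Markov chain. Its marginals are tight, because the counter has geometric tails and the probability of being in the countdown at time $t$ tends to $0$. Such a chain almost surely enters a positive recurrent class, and is therefore AMS.

### 3.2 Countdown with infinitely many actions

The first action chooses any integer $X_1\ge0$. The state then decreases by one per step until it is absorbed at $0$. For every reward,
$$nv_n(R)=\sup_k\sum_{t<n}\sup_aR\big((k-t)^+,a\big)$$
is subadditive in $n$, so a limit value exists. For $R=1_{\{x>0\}}$ we have $v_n(R)=1$, while every policy has average reward $0$.

### 3.3 Hidden password

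Here $\mathcal A$ and $\mathcal O$ are finite, but (1) fails. A password $\theta\in\{0,1\}^{\mathbb N}$ is drawn once, with independent bits and $P\{\theta_k=1\}=1/(k+1)$ for $k\geq1$. The hidden state is $(\theta,K_t)$, and the counter runs independently of everything else.

The actions are $0$, $1$ and *start*. The system begins in mode *practice*, from which *start* leads to mode *exam*. In the exam, any action other than $\theta_{K_t}$ leads to the permanent mode *failed*. At time $t\geq1$ the agent observes the mode, whether $K_t=1$, and the previous answer $\theta_{K_{t-1}}$.

We claim that every reward $R$ has a limit value. The state is a function of $\theta$, the mode, and the positive recurrent chain $Y_t=(K_{t-1},K_t)$. Let $h_j(\theta,y)$ be the best reward in mode $j$ among actions that preserve the mode, and let $\gamma_j(\theta)$ be its stationary mean in $y$. The mode changes at most twice. By the ergodic theorem for $Y$, the total reward in $n$ steps is almost surely at most $n\max_j\gamma_j(\theta)+o(n)$, with an error that does not depend on the policy. Thus $\bar v(R)\le\mathbb E\max_j\gamma_j(\theta)$.

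For the lower bound, practice until time $\ell+1$, where $\ell=\lfloor n/\log n\rfloor$. Form $\hat\theta$ from the $M_\ell$ known bits, sampling the others from the prior. Then move to the mode that is best for $\hat\theta$, and play the actions attaining $h_j(\hat\theta,Y_t)$.

The sequences $\hat\theta$ and $\theta$ have the same law and agree on a growing prefix. Approximation by cylinder functions gives $P\{f(\hat\theta)\ne f(\theta)\}\to0$ for each finite-valued measurable $f$. So the chosen mode, and the action chosen for each fixed $y$, are correct with probability tending to one. Given the counter, the probability of an unintended failure by time $n$ is at most
$$\sum_{M_\ell<k\le M_n}\frac2{k+1}\le2\ln\frac{M_n}{M_\ell}\to0 .$$
Since the laws of $Y_t$ are tight, it follows that $v_n(R)\to\mathbb E\max_j\gamma_j(\theta)$.

For $R=1_{\text{exam}}$ this limit is $1$. Yet when the counter first reaches $k$, nothing observed so far depends on $\theta_k$. The action then differs from $\theta_k$ with conditional probability at least $1/(k+1)$. By the conditional Borel–Cantelli lemma this happens infinitely often, so every policy has average reward $0$.

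## 4 The optimal AMS property and escape of mass

From now on both standing assumptions are in force. A class $\mathcal R$ of rewards *admits small bonuses* if for each $R\in\mathcal R$ there is $\delta_0>0$ such that $R+\delta1_E\in\mathcal R$ for all $0<\delta\le\delta_0$ and all $E\subset\mathcal X$. Examples are all rewards, all rewards that depend only on the state, and every set of rewards that is open in the supremum norm.

**Definition 1.** *Let $\mathcal R$ admit small bonuses. A system is **optimally asymptotically mean stationary** on $\mathcal R$ if $v_n(R)$ converges for every $R\in\mathcal R$.*

The definition concerns one initial distribution, and it asks for no uniformity or rate.

### 4.1 Relation to AMS and absolutely AMS systems

Take one action, let the observed state evolve by a fixed map, and let $\mathcal R$ be the simple functions. Then Definition 1 is exactly the AMS property.

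With control, neither optimal nor absolute AMS implies the other. Theorem 4 below shows that the system of Section 3.1 is not optimally AMS on any class containing its reward. In the other direction, consider the queue of [1, Section 3.1], whose length the agent raises or lowers by one (an empty queue can stay empty). Its state process is not AMS under every finite memory policy. But for any reward depending on the length, pairing consecutive steps shows that $v_n(R)$ tends to $\max\{R(0),\sup_i\frac12(R(i)+R(i+1))\}$.

### 4.2 Convergence prevents escape

We measure the failure of convergence near $R$ by
$$\operatorname{osc}(R,\delta)=\sup_{E\subset\mathcal X}\big[\bar v(R+\delta1_E)-\underline v(R+\delta1_E)\big].$$

**Proposition 1.** *Let $R$ be a reward, $\delta>0$ and $\kappa>\operatorname{osc}(R,\delta)$. There is $r>0$ such that, for every large $n$, some policy $\pi_n$ satisfies*
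$$\nu_n^{\pi_n}(R)\ge v_n(R)-\delta-\kappa,\qquad\nu_n^{\pi_n}(E)\le\kappa/\delta\ \text{ whenever }\Lambda(E)\le r .$$

*Proof.* Choose $\eta\in(0,1)$ with $\kappa'=\kappa-2\delta\eta>\operatorname{osc}(R,\delta)$. Borel sets modulo null sets form a complete metric space under the distance $\Lambda(E\triangle E')$. By (2), $E\mapsto v_n(R+\delta1_E)$ is continuous on this space. For $N\in\mathbb N$ and rational $c$, the conditions
$$c\le v_n(R+\delta1_E)\le c+\kappa'\quad\text{for all }n\ge N\tag{3}$$
therefore define closed sets, and these cover the space. By Baire's theorem there are $N,c,E_0$ and $r_0>0$ such that (3) holds whenever $\Lambda(E\triangle E_0)\le r_0$.

Put $r=\eta r_0$ and
$$\mathcal U=\{u\in L^\infty(\Lambda):0\le u\le1,\ \Lambda(u)\le r\},\qquad R_u=R+\delta(1-u)1_{E_0}.$$
For $u\in\mathcal U$ we have $\Lambda\{u>\eta\}\le r_0$ and $R_u\ge R+\delta1_{E_0\cap\{u\le\eta\}}-\delta\eta$. Hence $v_n(R_u)\ge c-\delta\eta$ for $n\ge N$.

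The set $\mathcal U$ is convex and weak\* compact. The measures $\nu_n^\pi$ form a convex set, since the seed can mix policies. The payoff $\nu(R_u)$ is affine in each argument, and it is weak\* continuous in $u$ by (2). The minimax theorem [16] gives
$$\sup_\pi\min_{u\in\mathcal U}\nu_n^\pi(R_u)=\min_{u\in\mathcal U}v_n(R_u)\ge c-\delta\eta .$$
So for each $n\ge N$ there is one policy $\pi_n$ such that $\nu_n=\nu_n^{\pi_n}$ satisfies $\nu_n(R_u)\ge c-2\delta\eta$ for all $u\in\mathcal U$.

If $\Lambda(E)\le r$, take $u=1_E$ and apply (3) to $E_0\cup E$:
$$\delta\nu_n(E)=\nu_n(R+\delta1_{E_0\cup E})-\nu_n(R_{1_E})\le\kappa'+2\delta\eta=\kappa .$$
Taking $u=0$ gives $\nu_n(R)\ge c-2\delta\eta-\delta$. Since $v_n(R)\le v_n(R+\delta1_{E_0})\le c+\kappa'$, the first inequality follows as well. $\square$

## 5 Average reward optimization in optimally AMS systems

The policies of Proposition 1 depend on the horizon. We now replace them by a single policy.

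Let $\mathcal B$ be the Polish space of probability densities in $L^1(\lambda)$, whose elements we also regard as measures. Suppose that $S\sim b$ and $(O',S')\sim q(\cdot\mid o,S,a)$. Let $U(o,b,a,o')$ be the conditional law of $S'$ given $O'=o'$. It is obtained by averaging $p(\cdot\mid o,s,a,o')$ over the conditional law of $S$, which has a jointly measurable version [17, Section 7.4]. So $U$ is a measurable map into $\mathcal B$.

A *test function* is a bounded measurable function of $b\in\mathcal B$, and possibly of other variables, that is Lipschitz in $b$ uniformly in the others.

**Proposition 2.** *Let $P,P'$ be laws on a product $\mathcal Y\times\mathcal S$, with first marginals $P_1,P_1'$ and conditional laws $\beta(y),\beta'(y)\in\mathcal B$. If $|\varphi|\le1$ and $\varphi(y,\cdot)$ is $1$-Lipschitz, then*
$$\Big|\int\varphi(y,\beta(y))\,dP_1-\int\varphi(y,\beta'(y))\,dP_1'\Big|\le3\|P-P'\| .$$

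*Proof.* This is a standard estimate. We have
$$\int\|\beta-\beta'\|\,dP_1=\|P-P_1\otimes\beta'\|\le\|P-P'\|+\|P_1'-P_1\|\le2\|P-P'\|.$$
Replacing $P_1$ by $P_1'$ costs at most another $\|P-P'\|$. $\square$

In particular, if $\varphi(o,b)$ is a test function, so is $(\Phi\varphi)(o,b,a)=\mathbb E\,\varphi\big(O',U(o,b,a,O')\big)$.

We also use finite partitions of unity. For a compact $\mathcal C\subset\mathcal B$ and $\eta>0$, a finite net of $\mathcal C$ yields finitely many Lipschitz functions $\psi_j\ge0$ with supports of diameter at most $\eta$, such that $\sum_j\psi_j\le1$ everywhere, with equality on $\mathcal C$.

**Proposition 3.** *Let $0\le R\le1$, $r>0$, $\alpha<1$ and $\rho\in\mathbb R$. Suppose that for infinitely many $n$ there is a policy $\pi_n$ such that $\nu_n=\nu_n^{\pi_n}$ satisfies*
$$\nu_n(E)\le\alpha\quad\text{and}\quad\nu_n(R1_{E^c})\ge\rho\qquad\text{whenever }\Lambda(E)\le r .$$
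*Then for every $\epsilon>0$ there is a policy $\pi$ that is AMS on an invariant event $G$, with*
$$P^\pi(G)\ge1-\alpha-\epsilon,\qquad\mathbb E^\pi[L_R1_G]\ge\rho-\epsilon .$$

*Proof.* We pass to subsequences without changing notation. Run $\pi_n$, and let $\tau$ be independent and uniform on $\{1,\dots,n\}$. Write $P_n$ for the joint law, $H,X=(O,S),A$ for the variables at time $\tau$, and $H',X'=(O',S')$ for those at time $\tau+1$. A history records its own length. The $P_n$-laws of $(H,S)$ and $(H',S')$ differ by at most $2/n$ in norm.

*Conditioning step.* We separate the escaping mass by the splitting argument of Kadec and Pełczyński [18]. Let $f_n$ be the $\Lambda$-density of $X$. We may assume that $e_k=\lim_n\Lambda(f_n1_{\{f_n>k\}})$ exists for each integer $k$. Let $e=\lim_ke_k$. Choose $k_n\to\infty$ so slowly that $D_n=\{f_n\le k_n\}$ satisfies $\nu_n(D_n)\to1-e$. Since $\Lambda(D_n^c)\le1/k_n$, we have $e\le\alpha$, and $\nu_n(R1_{D_n})\ge\rho$ for large $n$.

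The functions $f_n1_{D_n}$ are uniformly integrable, because $\Lambda(f_n1_{\{k<f_n\le k_n\}})\to e_k-e$. Put $Q_n=P_n(\cdot\mid X\in D_n)$. Then
$$\sup_n\mathbb E_{Q_n}g(X)\to0\quad\text{as }\Lambda(g)\to0,\qquad 0\le g\le1.\tag{4}$$

By (2), the function $g_n=\max_aq(D_n^c\mid\cdot,a)$ has $\Lambda(g_n)\to0$. So (4) gives $P_n\{X\in D_n,X'\notin D_n\}\to0$. The events $\{X\in D_n\}$ and $\{X'\in D_n\}$ have probabilities within $1/n$ of each other, so the probability of their symmetric difference also tends to $0$. Conditioning on one of them is thus asymptotically the same as conditioning on the other. Therefore
$$\big\|Q_n\{(H,S)\in\cdot\}-Q_n\{(H',S')\in\cdot\}\big\|\to0 .\tag{5}$$

*Compactness step.* Let $B=\beta_n(H)$ be the $Q_n$-conditional law of $S$ given $H$, and let $B'$ be that of $S'$ given $H'$. Both lie in $\mathcal B$ by (1). The conditioning event depends only on $X$, so under $Q_n$ the law of $X'$ given $(H,S)$ is still $q(\cdot\mid X,A)$. Hence $B'=U(O,B,A,O')$.

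Let $m_n$ be the $Q_n$-law of $(O,B,A)$. Apply Proposition 2 to (5), with $\mathcal Y$ the space of histories. For every test function $\varphi(o,b)$,
$$m_n(\Phi\varphi)-m_n(\varphi)=\mathbb E_{Q_n}[\varphi(O',B')-\varphi(O,B)]\to0 .\tag{6}$$

We show that $(m_n)$ is tight. The laws of $O$ are tight by (4). For the beliefs, note that $B'=\mathbb E_{Q_n}[Z\mid H']$, where $Z=p(\cdot\mid X,A,O')\in\mathcal B$. For each action $a$, the image of $\Lambda(dx)q_1(do'\mid x,a)$ under $(x,o')\mapsto p(\cdot\mid x,a,o')$ is a fixed probability on $\mathcal B$, and hence tight. By (4), for each $\eta>0$ there is then a compact $\mathcal C$ with $Q_n\{Z\notin\mathcal C\}\le\eta$ for all $n$.

Replace $\mathcal C$ by its closed convex hull, which is still compact. Jensen's inequality gives
$$\mathbb E_{Q_n}\operatorname{dist}(B',\mathcal C)\le\mathbb E_{Q_n}\operatorname{dist}(Z,\mathcal C)\le2\eta .$$
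By (6), $\limsup_n\mathbb E_{Q_n}\operatorname{dist}(B,\mathcal C)\le2\eta$. We can enlarge the compact set to handle finitely many $n$. So for every $\eta'>0$, some compact set has a closed $\eta'$-neighborhood that contains $B$ with probability at least $1-\eta'$, for all $n$. The intersection of such neighborhoods for $\eta'2^{-i}$, $i\ge1$, is closed and totally bounded. This proves tightness, and we may assume that $m_n\to m$ weakly.

Next we show that
$$m_n(\varphi)\to m(\varphi)\quad\text{for every test function }\varphi(o,b,a).\tag{7}$$
Let $\Lambda_{\mathcal O}$ be the $\mathcal O$-marginal of $\Lambda$. By (4), the $\mathcal O$-marginals of the $m_n$ are uniformly absolutely continuous with respect to $\Lambda_{\mathcal O}$. By the portmanteau theorem and outer regularity, the marginal of $m$ is absolutely continuous too.

Convergence holds for $h(o)\psi(b,a)$ when $h$ and $\psi$ are bounded and continuous. By Lusin's theorem it extends to bounded measurable $h$. For a general test function, take a partition of unity for a compact set carrying mass at least $1-\eta$ under $m$ and every $m_n$, and pick $b_j$ in the support of $\psi_j$. Then $\sum_j\psi_j(b)\varphi(o,b_j,a)$ approximates $\varphi$ to $O(\eta)$ in $L^1$ of all these measures. This proves (7).

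*Stationarity step.* Disintegrate $m$ as $\bar m(do,db)\,\sigma(a\mid o,b)$. Let $\sigma_b$ be the policy that starts with the nominal belief $B_0=b$, draws $A_t\sim\sigma(\cdot\mid O_t,B_t)$, and sets $B_{t+1}=U(O_t,B_t,A_t,O_{t+1})$. For a finite measure $c$ on $\mathcal S$, let $P[o,c,b]$ be the measure on $\Omega$ obtained from $O_0=o$, $S_0\sim c$ and the policy $\sigma_b$. It is linear in $c$. Define
$$\bar P=\int P[o,b,b]\,\bar m(do,db).$$

By (6) and (7), $m(\Phi\varphi)=\bar m(\varphi)$ for all test functions. In the process defining $\bar P$, this means that $(O_1,B_1)\sim\bar m$. By the definition of $U$, the law of $S_1$ given $(O_1,B_1)$ is $B_1$. So the Markov chain $(O_t,B_t,S_t)$ starts from an invariant law, and $\bar P$ is stationary. Birkhoff's theorem, and (7) applied to $\int R(o,s,a)\,b(ds)$, give
$$(1-e)\bar P(L_R)=(1-e)\lim_n\mathbb E_{Q_n}R(X,A)=\lim_n\nu_n(R1_{D_n})\ge\rho .\tag{8}$$

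*Switching step.* Let $\eta=\epsilon/3$. Take a partition of unity with supports of diameter at most $\eta$ and with $\bar m(\sum_j\psi_j)\ge1-\eta$. Disintegrate
$$\psi_j(b)\,\bar m(do,db)=z_j(o)\,\Lambda_{\mathcal O}(do)\,\chi_j(db\mid o),$$
with $\chi_j(\cdot\mid o)$ carried by the support of $\psi_j$.

The policy $\pi$ depends on an integer $n$, chosen below. It follows $\pi_n$ until it has seen the history $H$ at time $\tau$, and computes $B=\beta_n(H)$. This is a fixed function of the history, so the agent does not need to know whether $X\in D_n$. It selects $j$ with probability $\psi_j(B)1_{\{z_j(O)>0\}}$, draws $\tilde B\sim\chi_j(\cdot\mid O)$, and follows $\sigma_{\tilde B}$ from time $\tau$ on, with fresh randomness. If no $j$ is selected, it repeats a fixed action.

Let $\zeta_n$ be the sub-probability law of $(O,B,\tilde B)$ when $H$ is drawn from $Q_n$. Put
$$\Gamma_n=\int P[o,\tilde b,\tilde b]\,d\zeta_n,\qquad\Gamma_n^-=\int P[o,b\wedge\tilde b,\tilde b]\,d\zeta_n .$$
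Then $\Gamma_n^-\le\Gamma_n$, and their masses differ by at most $\eta$, since $\|b-\tilde b\|\le\eta$. Also $P_n\ge\nu_n(D_n)Q_n$, and under $Q_n$ the law of $S$ given $H$ is $B$. Hence
$$\text{the law under }\pi\text{ of the trajectory from time }\tau\text{ on is at least }\nu_n(D_n)\,\Gamma_n^- .\tag{9}$$

For measurable $F:\Omega\to[0,1]$, let
$$h_j(o)=1_{\{z_j(o)>0\}}\int P[o,\tilde b,\tilde b](F)\,\chi_j(d\tilde b\mid o).$$
Then $\Gamma_n(F)=m_n\big(\sum_jh_j(o)\psi_j(b)\big)$. By (7),
$$\Gamma_n(F)\to\sum_j\Lambda_{\mathcal O}(h_jz_j)=\int\sum_j\psi_j(b)\,P[o,b,b](F)\,d\bar m\ \in\ [\bar P(F)-\eta,\ \bar P(F)].$$
If $\bar P(F)=0$, this identity shows that each $h_j$ vanishes $\Lambda_{\mathcal O}$-almost everywhere. So $\Gamma_n^-\le\Gamma_n\ll\bar P$ for every $n$. The convergence lets us fix $n$ so large that
$$\nu_n(D_n)\,\Gamma_n^-(F)\ge(1-e)\bar P(F)-3\eta\qquad\text{for }F=1\text{ and }F=L_R .\tag{10}$$

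Finally, take the Lebesgue decomposition of $P^\pi$ with respect to $\bar P$ on $\mathcal G$. It gives $G\in\mathcal G$ with $\bar P(G)=1$ and $P^\pi(\cdot\cap G)\ll\bar P$ on $\mathcal G$. The set where the time averages of a bounded function diverge is invariant and $\bar P$-null. So $\pi$ is AMS on $G$.

The functions $1_G$ and $L_R1_G$ are unchanged by shifting the trajectory by $\tau$, and $\Gamma_n^-(G^c)=0$. Now (8), (9) and (10) give $P^\pi(G)\ge1-e-\epsilon$ and $\mathbb E^\pi[L_R1_G]\ge\rho-\epsilon$. $\square$

We can now prove the main result.

**Theorem 4.** *Let $\mathcal A$ be finite, let (1) hold, and let $\mathcal R$ admit small bonuses. The following are equivalent.*

*(a) The system is optimally AMS on $\mathcal R$.*

*(b) For every $R\in\mathcal R$ and $\epsilon>0$ there is $r>0$ such that, for every large $n$, some policy $\pi_n$ has $\nu_n^{\pi_n}(R)\ge v_n(R)-\epsilon$ and $\nu_n^{\pi_n}(E)\le\epsilon$ whenever $\Lambda(E)\le r$.*

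*(c) For every $R\in\mathcal R$ and $\epsilon>0$, some policy is AMS on an event of probability at least $1-\epsilon$ and satisfies $\mathbb E^\pi L_R\ge\bar v(R)-\epsilon$.*

*(d) Every $R\in\mathcal R$ has a uniform value.*

*When they hold, $w(R)=\lim_nv_n(R)$ on $\mathcal R$, and deterministic policies suffice in (d).*

*Proof.* Assume (a) and let $0<\epsilon<1$. Then $\operatorname{osc}(R,\delta)=0$ for some $0<\delta\le\epsilon/2$. Proposition 1 with $\kappa=\delta\epsilon/2$ gives (b).

For each $R$, the properties in (b) and (c) are unaffected by increasing affine changes of $R$, so suppose $0\le R\le1$. Under (b), take the horizons with $v_n(R)\ge\bar v(R)-\epsilon$, and apply Proposition 3 with $\alpha=\epsilon$ and $\rho=\bar v(R)-3\epsilon$. Since $\epsilon$ is arbitrary, (c) follows.

Under (c) we have $w(R)=\bar v(R)$. By Fubini's theorem, fixing a suitable value of the seed gives a deterministic policy with $\mathbb E^\pi L_R\ge\bar v(R)-\epsilon$. Fatou's lemma then gives (d). Finally, (d) implies (a) because $v_n(R)\ge\nu_n^\pi(R)$. $\square$

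For one action and deterministic dynamics, the implication from (a) to (c) is the theorem of Gray and Kieffer. For finite $\mathcal X$, sets of small $\Lambda$-measure are null, so (b) is trivial and we recover the existence theorems of [6, 7] for finite POMDPs.

The same propositions give a bound that holds for every reward.

**Theorem 5.** *For every reward with $0\le R\le1$ and every $\delta>0$,*
$$\bar v(R)-w(R)\le\delta+\Big(1+\frac1\delta\Big)\operatorname{osc}(R,\delta).$$
*Consequently*
$$\bar v(R)-w(R)\le\liminf_{\delta\downarrow0}\frac{\operatorname{osc}(R,\delta)}{\delta},\tag{11}$$
*and the constant $1$ in (11) is best possible. Moreover, the rewards that have a limit value but no uniform value form a nowhere dense set in the supremum norm.*

*Proof.* The first bound is trivial if $\operatorname{osc}(R,\delta)\ge\delta$. Otherwise take $\kappa$ strictly between these two numbers. For each $\epsilon>0$, the policies of Proposition 1 satisfy the hypothesis of Proposition 3 with $\alpha=\kappa/\delta$ and $\rho=\bar v(R)-\epsilon-\delta-\kappa-\alpha$. So $w(R)\ge\rho$. Let $\epsilon\downarrow0$ and $\kappa\downarrow\operatorname{osc}(R,\delta)$. Letting $\delta\downarrow0$ then gives (11).

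In Section 3.1 the left side of (11) equals $1$. There $v_n(R)$ converges, and $0\le v_n(R+\delta1_E)-v_n(R)\le\delta$, so $\operatorname{osc}(R,\delta)\le\delta$. Thus equality holds.

Each $v_n$ is $1$-Lipschitz in the supremum norm, so the rewards with a limit value form a closed set. By Theorem 4, every reward in its interior has a uniform value. The remaining ones lie in its boundary, which is nowhere dense. $\square$

**Absolutely AMS systems.** Under the hypothesis of [1], the exceptional event in Theorem 4(c) can be removed for the action–observation process. The limit value is then the supremum of the values of policies that can be evaluated by the method of [1, Theorem 5].

**Theorem 6.** *Let $\mathcal O$ be finite, and suppose that every finite memory policy induces an AMS action–observation process. Let the system be optimally AMS on $\mathcal R$, and let $R\in\mathcal R$ depend only on the observation and the action. Then $\lim_nv_n(R)$ is the supremum of $\mathbb E^\pi L_R$ over the policies whose action–observation process is AMS.*

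*Proof.* Take $\pi$ and $G$ from Theorem 4(c). Let $P$ and $P'$ be the laws of the action–observation sequence under $P^\pi$ and $P^\pi(\cdot\mid G)$. Then $P'$ is AMS and $P\ge(1-\epsilon)P'$, so $P\{dP'/dP>0\}\ge1-\epsilon$. By regularity this event contains a closed set $C$ with $P(C)\ge1-2\epsilon$, and $P(\cdot\cap C)\ll P'$.

Modify $\pi$ as follows: once the record of observations and actions has no continuation in $C$, repeat a fixed action forever. Since $C$ is closed, the new law agrees with $P$ on $C$. Off $C$ it is a countable sum of pieces, indexed by the record at the switching time. Each piece is dominated by the law of the finite memory policy that plays the actions of that record and then the fixed action.

The new law is thus absolutely continuous with respect to a countable mixture of AMS laws, so it is AMS. Its expected average reward differs from that of $\pi$ by at most $4\epsilon\sup|R|$. $\square$

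In contrast with finite POMDPs [8], these policies may need infinite memory. Consider a system that proceeds in rounds. The counter runs visibly until it resets from some level $k$. The agent must then, with no further hints, play one action exactly $k$ times and another action once. Any mistake leads to a trap, and the reward is $1$ outside the trap.

At any time and under any policy, the probability of being in a round of level $k$ is at most $(2k+1)2^{-k}$. So (b) holds for all rewards, and the system is absolutely AMS by the argument of Section 3.1. A policy that counts earns $1$. A finite memory policy can reach the same memory state from two different levels. It therefore errs in each round with probability bounded away from zero, and earns $0$.

**Systems that are not optimally AMS.** Even when $v_n$ oscillates, a corrected finite horizon criterion has a limit with a clear meaning. Let an adversary delete the reward on a small set:
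$$v_{n,r}(R)=\sup_\pi\ \inf_{\Lambda(E)\le r}\nu_n^\pi(R1_{E^c}).$$
Let $w^*(R)$ be the supremum of $\mathbb E^\pi[L_R1_G]$ over all $\pi$ and $G$ such that $\pi$ is AMS on $G$.

**Theorem 7.** *For every system satisfying the standing assumptions and every reward with $0\le R\le1$,*
$$\lim_{r\downarrow0}\liminf_{n\to\infty}v_{n,r}(R)=\lim_{r\downarrow0}\limsup_{n\to\infty}v_{n,r}(R)=w^*(R).$$

*Proof.* The outer limits exist by monotonicity. Let $0<\rho<\limsup_nv_{n,r}(R)$. For infinitely many $n$, some policy has $\nu_n^\pi(R1_{E^c})\ge\rho$, and hence $\nu_n^\pi(E)\le1-\rho$, whenever $\Lambda(E)\le r$. Proposition 3 gives $w^*(R)\ge\rho$.

Conversely, let $\pi$ be AMS on $G$, and put $\nu_n^G=\frac1n\sum_{t=1}^nP^\pi(\{(X_t,A_t)\in\cdot\}\cap G)$. These measures converge setwise, and $\nu_n^G(R)\to\mathbb E^\pi[L_R1_G]$. By (2) and the Vitali–Hahn–Saks theorem [13], $\sup_n\nu_n^G(E)\to0$ as $\Lambda(E)\to0$. Since $\nu_n^\pi(R1_{E^c})\ge\nu_n^G(R)-\nu_n^G(E)$, the first limit is at least $\mathbb E^\pi[L_R1_G]$. $\square$

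## 6 Conclusions and future work

The optimal AMS property does for optimization what the AMS property does for evaluation. It asks only that finite horizon values converge. Yet it is equivalent to the existence of nearly optimal infinite horizon policies, which can be chosen so that running averages converge with high probability. In any system satisfying the standing assumptions, a reward with a limit value but no uniform value is arbitrarily close to rewards with no limit value at all. The examples show that both standing assumptions are needed, that absolute AMS does not replace the condition, and that finite memory does not always suffice.

Our construction uses the model, and the category argument gives no rates. It remains open which optimally AMS systems allow a nearly optimal policy to be learned from a single trajectory. The password example raises a second question. It fails because the agent must keep acquiring information about a fixed hidden variable, so a bound on that information might replace condition (1).
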